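# Convergence and Nonconvergence of the Proximal Point Method at the Boundary of Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior of a symmetric cone, with the Hessian metric of its logarithmic barrier, is a Hadamard manifold. Papa Quiroz and Oliveira left open whether the proximal point method converges when the minimum lies on the boundary, where this metric is singular. Consider objective functions that are continuous on the closed cone, have a minimizer, and are quasiconvex and locally Lipschitz in the interior. We prove that the method converges for all such functions if and only if the cone is irreducible.

Algebraicity replaces neither continuity nor quasiconvexity. On semidefinite cones of order at least three, bounded iterates can fail to converge for a semialgebraic quasiconvex function. On every nonpolyhedral semidefinite or Lorentz cone they can fail to converge for a polynomial. Finally, for semialgebraic convex functions of positive definite matrices with a finite unattained infimum, we prove convergence in direction, provided the proximal parameters are bounded away from zero and their reciprocals are not summable.

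**Keywords:** Proximal point method, quasiconvex functions, symmetric cones, Hadamard manifolds, semialgebraic functions, boundary convergence.

## 1 Introduction

We study the problem

$$\min_{x\in K} f(x), \tag{1.1}$$

where $K$ is a closed symmetric cone. Its interior $M$ carries the Hessian metric of the barrier $-\log\det$, which makes it a Hadamard manifold with distance $d$. Convexity and quasiconvexity always refer to the geodesics of $M$.

Given $x^0\in M$ and parameters $\lambda_k>0$, the proximal point method computes

$$x^k\in\arg\min\{f(x)+(\lambda_k/2)d^2(x,x^{k-1}):x\in M\}, \tag{1.2}$$

or, more generally, a solution of the optimality condition

$$\lambda_k\exp^{-1}_{x^k}x^{k-1}\in\partial^\circ f(x^k), \tag{1.3}$$

where $\partial^\circ$ is the Clarke subdifferential. Several results below assume, for a fixed $\lambda>0$, that

$$\lambda_k\ge\lambda\quad\text{and}\quad\sum_k 1/\lambda_k=+\infty. \tag{1.4}$$

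When $f$ has a minimizer in $M$, convergence was proved by Ferreira and Oliveira [16] for convex functions, and by Papa Quiroz and Oliveira [23] for quasiconvex locally Lipschitz functions. The latter paper stresses that constrained problems typically have their solutions on the boundary. There it obtains only convergence of the values, and it leaves convergence of the iterates open. The semidefinite and Lorentz cones are two of its four motivating examples.

The usual substitute for convexity is the Łojasiewicz inequality, see Absil et al. [1] and Attouch and Bolte [5]. Its Riemannian version [7] needs a cluster point inside the manifold. Recent work for definable functions treats Euclidean gradient trajectories at infinity [13], non-oscillation [24], and boundary limits of Bregman methods [12]. One might therefore expect boundary convergence for polynomials. The examples of Bolte and Pauwels [9] and of Grandjean [17] use specially constructed metrics, while Muramatsu's semidefinite example [22] converges, though to a nonoptimal point.

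Another line of work concerns convergence to a point at infinity of $M$. Caprace and Lytchak [11] and Hirai and Sakabe [19] prove it for convex functions whose gradient norm is bounded away from zero. Such functions are unbounded below. In the bounded case, Haiden et al. [18] obtain precise asymptotics for the flows attached to quiver representations.

Our results are the following.

i) Let $f$ be continuous on $K$, quasiconvex and locally Lipschitz on $M$, and have a minimizer in $K$. If $K$ is irreducible, every sequence (1.3) converges, for arbitrary $\lambda_k>0$. On every reducible cone this statement is false (Theorems 3.2 and 3.3).

ii) Continuity up to the boundary cannot be replaced by semialgebraicity. For matrices of order $n\ge3$ there is a semialgebraic quasiconvex function whose iterates under (1.4), from a suitable initial point, accumulate on a segment (Theorem 4.1).

iii) Quasiconvexity cannot be replaced by the Łojasiewicz inequality. On every nonpolyhedral semidefinite or Lorentz cone there is a polynomial whose iterates (1.2) under (1.4) are bounded and nonconvergent, from an open set of initial points. Moreover, on semidefinite cones, polynomials can make the iterates follow any continuous inward pointing vector field on a ball, to any accuracy (Theorems 5.1 and 5.2).

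iv) Let $f$ be semialgebraic and convex on the positive definite matrices, with a finite unattained infimum, and assume (1.4). Then $\log X^k/\log\sum_{j\le k}\lambda_j^{-1}$ converges to a nonzero matrix that depends only on $f$ (Theorem 6.1).

Section 2 collects the tools. Sections 3 to 6 prove i) to iv), and Section 7 lists what remains open.

## 2 Some Basic Facts on Hadamard Manifolds and Symmetric Cones

For Hadamard manifolds we refer to [6, 10]. A point $p$ of a closed convex set $C$ is the projection of $x$ onto $C$ if and only if $\langle\exp_p^{-1}x,\exp_p^{-1}y\rangle\le0$ for all $y\in C$. In that case $d(p,y)\le d(x,y)$ for $y\in C$. The proximal map of a convex function is nonexpansive. If $Z$ is a Killing field and $\gamma$ is a geodesic, then $\langle Z,\gamma'\rangle$ is constant and $\|Z\|$ is convex along $\gamma$.

A symmetric cone is the cone of squares of a Euclidean Jordan algebra, see [15]. It is *irreducible* if it is not a product of two such cones. Semidefinite cones and Lorentz cones of dimension at least three are irreducible. We write $\mathbf 1$ for the unit, $p\cdot x$ for the trace inner product, $|x|$ for its norm, and $y\preceq x$ if $x-y\in K$. We use three standard facts.

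**(S1)** Every geodesic has the form $\gamma(t)=\sum_ie^{t\mu_i}c_i$, where $\sum_i\alpha_ic_i\in K$ if and only if all $\alpha_i\ge0$. Consequently $x\mapsto\log(p\cdot x)$ is convex for $p\in K\setminus\{0\}$. Also, $\exp_x^{-1}y\in K$ if and only if $x\preceq y$, and $\exp_x^{-1}y\in-K$ if and only if $y\preceq x$.

**(S2)** $K$ is self-dual for the trace inner product and for each Riemannian inner product $\langle\cdot,\cdot\rangle_x$. Multiplication by a positive scalar is an isometry of $M$.

**(S3)** The smallest face containing $x\in K$ is
$$F(x)=\{y\in K:p\cdot y=0\text{ whenever }p\in K,\ p\cdot x=0\}.$$
If $K$ is irreducible, a connected group of automorphisms acts transitively on the faces of each rank. Hence every $x\in\partial K\setminus\{0\}$ is a limit of points $x'$ with $F(x')\ne F(x)$ and $\dim F(x')=\dim F(x)$.

On the positive definite matrices $\mathcal S^n_{++}$ the metric is $\langle U,U'\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}U')$, see [8]. Congruences are isometries. The geodesic
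$$X\#_\theta Y=X^{1/2}(X^{-1/2}YX^{-1/2})^\theta X^{1/2},\qquad 0\le\theta\le1,$$
is monotone in $X$ and $Y$. Let $\mu(X)$ list the logarithms of the eigenvalues of $X$ in decreasing order. Then $d(X,Y)=|\mu(X^{-1}Y)|$, and the maps $\mu$ and $\log$ are 1-Lipschitz. The sums $\mu_1+\dots+\mu_i$ are convex, and $\log\det$ is affine along geodesics.

**PPM Algorithm.** Choose $x^0\in M$. For $k=1,2,\dots$, stop if $0\in\partial^\circ f(x^{k-1})$. Otherwise find $x^k\in M$ satisfying (1.3).

This includes the algorithm of [23]. The next lemma is essentially contained in that paper.

**Lemma 2.1** *Let $f$ be quasiconvex and locally Lipschitz on $M$, and suppose that the algorithm does not stop. Then $f(x^k)<f(x^{k-1})$, and $x^k$ is the projection of $x^{k-1}$ onto $\{f\le f(x^k)\}$.*

**Proof.** Let $x=x^k$ and $g\in\partial^\circ f(x)$. We claim that $\langle g,\exp_x^{-1}y\rangle\le0$ whenever $f(y)\le f(x)$.

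If $f(y)<f(x)$, quasiconvexity gives $\langle\operatorname{grad}f(x'),\exp_{x'}^{-1}y\rangle\le0$ at all points of differentiability $x'$ near $x$. Taking limits and convex combinations proves the claim.

If $f(y)=f(x)$, we may replace $y$ by a point of the segment $[x,y]$ close to $x$. Since $0\notin\partial^\circ f(x)$, this point is not a local minimizer. It is therefore a limit of points covered by the first case.

Now take the nonzero subgradient in (1.3). The claim gives the projection property, and it shows that $y=x^{k-1}$ cannot satisfy $f(y)\le f(x^k)$. ∎

In particular, $d(x^k,y)$ is nonincreasing for every $y$ in

$$\mathcal U:=\{y\in M:f(y)\le\inf_kf(x^k)\}.$$

## 3 Quasiconvex Functions Continuous up to the Boundary

**Assumption A.** $f:K\to\mathbb R$ is continuous, and its restriction to $M$ is quasiconvex and locally Lipschitz.

On an irreducible cone this assumption is very rigid.

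**Theorem 3.1** *Let $K$ be irreducible and let $f$ satisfy Assumption A. Then*

**a.** *$f(0)\le f(x)$ for every $x\in\partial K$;*

**b.** *$f(y)\le\max\{f(x),f(0)\}$ whenever $0\preceq y\preceq x$.*

**Proof. a.** Fix $c>\inf_{\partial K}f$. Among the points $x\in\partial K$ with $f(x)<c$, choose one with $\dim F(x)$ minimal. Suppose $x\neq0$. By (S3) there is $x'$ with $f(x')<c$ such that $F(x)\cap F(x')$ is a face of smaller dimension than $F(x)$.

Let $m_\varepsilon$ be the midpoint of $x+\varepsilon\mathbf 1$ and $x'+\varepsilon\mathbf 1$. By (S1),

$$(p\cdot m_\varepsilon)^2\le\big(p\cdot(x+\varepsilon\mathbf 1)\big)\big(p\cdot(x'+\varepsilon\mathbf 1)\big),\qquad p\in K.$$

Thus $m_\varepsilon$ stays bounded as $\varepsilon\to0$, and any cluster point $m$ belongs to $F(x)\cap F(x')$. Quasiconvexity and continuity give $f(m)<c$, which contradicts minimality. Hence $f(0)<c$.

**b.** By continuity we may assume $x,y\in M$. The geodesic ray $\gamma$ with $\gamma(0)=x$ and $\gamma(1)=y$ satisfies $0\preceq\gamma(t)\preceq x$ for all $t\ge0$.

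Let $c>\max\{f(x),f(0)\}$. For small $\varepsilon>0$, continuity at the origin puts the whole ray $\varepsilon\gamma$ in the convex set $\{f\le c\}$. This ray is at constant distance from $\gamma$, so the segments $[x,\varepsilon\gamma(T)]$ converge to $\gamma$ as $T\to+\infty$. Therefore $f(y)\le c$. ∎

**Theorem 3.2** *Let $K$ be irreducible, let $f$ satisfy Assumption A, and let $\{x^k\}$ be an infinite sequence generated by the algorithm with arbitrary $\lambda_k>0$.*

**a.** *Either $\{x^k\}$ converges in $K$ or $|x^k|\to+\infty$. If $f$ has a minimizer in $K$, the sequence converges.*

**b.** *If $f$ has a minimizer in $\partial K$, then $x^k\preceq x^{k-1}$ for all $k$, and $\sum_k|x^k-x^{k-1}|\le\operatorname{tr}x^0$.*

**c.** *A limit in $\partial K$ is a global minimizer. A limit in $M$ is a critical point if $\{\lambda_k\}$ is bounded.*

**Proof.** Suppose first that $f(x^k)\ge f(0)$ for all $k$. By Theorem 3.1b, the set $\{f\le f(x^k)\}$ contains $\exp_{x^k}(-v)$ for every $v\in K$. Lemma 2.1 gives
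$$\langle\exp_{x^k}^{-1}x^{k-1},v\rangle\ge0,\qquad v\in K.$$
By (S2) and (S1), $x^k\preceq x^{k-1}$. Since $|v|\le\operatorname{tr}v$ on $K$, the length bound and convergence follow. By Theorem 3.1a, this case occurs whenever there is a minimizer in $\partial K$.

Suppose now that $f(x^k)<f(0)$ for some $k$. Any cluster point $\bar x\in K$ satisfies $f(\bar x)<f(0)$. By Theorem 3.1a it lies in $M$, hence in $\mathcal U$. As $d(x^k,\bar x)$ is nonincreasing, $x^k\to\bar x$. If $f$ has a minimizer in $M$, then $\mathcal U\ne\emptyset$ and a cluster point exists. This proves **a** and **b**.

If the limit lies in $\partial K$, then $\mathcal U=\emptyset$, so $f(x^k)\to\inf_Mf=\inf_Kf$. If it lies in $M$ and $\{\lambda_k\}$ is bounded, we pass to the limit in (1.3). ∎

**Remark 3.1** Theorem 3.1 also limits the modelling strategy of [23]. Under Assumption A on an irreducible cone, (1.1) can have a boundary solution only if the origin is a solution.

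**Theorem 3.3** *If $K$ is reducible, there are a function $f$ satisfying Assumption A, with a minimizer in $K$, and a point $x^0$ such that every sequence (1.2) satisfying (1.4) is bounded and nonconvergent.*

**Proof.** Write $M=M_1\times M_2$, and let $r$ be the rank of the first factor. The function $u(x_1)=-\sqrt r\log(\operatorname{tr}x_1/r)$ is concave and Lipschitz. Take a unit speed geodesic $\gamma$ in $M_2$ and put $\phi(s)=\gamma(\frac12\sin s)$.

The equation $u(x_1)=S+d(x_2,\phi(S))$ defines a Lipschitz function $S$ on $M$. Its superlevel sets
$$C_s=\{S\ge s\}=\{u(x_1)\ge s+d(x_2,\phi(s))\}$$
are convex. Define
$$f=\min\big\{1,\max\{e^{-S},\,d(x_2,\gamma(0))-1\}\big\}.$$
This function equals 1 when $x_2$ is outside a compact subset of $M_2$. It depends on $x_1$ only through $\operatorname{tr}x_1$, and $e^{-S}\to0$ as $x_1\to0$. So it extends continuously to $K$, with minimum value 0.

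Let $p_s=(e^{-s/\sqrt r}\mathbf 1,\phi(s))$. For $s<s'$ we have
$$\exp^{-1}_{p_{s'}}p_s=(s'-s)(-\operatorname{grad}u,\,w),\qquad\|w\|\le\tfrac12.$$
If $y\in C_{s'}$ and $\exp_{p_{s'}}^{-1}y=(v_1,v_2)$, concavity gives $\langle\operatorname{grad}u,v_1\rangle\ge\|v_2\|$. Hence $p_{s'}$ is the projection of $p_s$ onto $C_{s'}$.

A solution of (1.2) is the projection of $x^{k-1}$ onto its own sublevel set. Starting from $x^0=p_1$, we therefore get $x^k=p_{s_k}$ with $s_k$ nondecreasing. The subgradients of $f$ at $p_s$ have norm comparable to $e^{-s}$, so by (1.3) the increment $s_k-s_{k-1}$ is comparable to $e^{-s_k}/\lambda_k$.

By (1.4), $s_k\to+\infty$ and $s_k-s_{k-1}\to0$. The cluster set is $\{0\}\times\gamma([-\frac12,\frac12])$. ∎

## 4 A Semialgebraic Quasiconvex Counterexample

In the preceding example the oscillation was written into the data. Curvature can also produce it from semialgebraic data. We move a geodesic disc by a group of congruences with real spectrum. Successive projections onto the moving disc then make a point turn around its centre, in the manner of a geometric phase.

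**Theorem 4.1** *Let $n\ge3$. There are a positive, semialgebraic, locally Lipschitz, quasiconvex function $f$ on $\mathcal S^n_{++}$ without critical points, and a point $X^0$, with the following property. Every sequence generated by the algorithm from $X^0$ under (1.4) is bounded in norm and satisfies $f(X^k)\to0$, and its cluster set is a nondegenerate segment of rank one matrices.*

**Proof.** *Step 1: the disc and the group.* Extend the matrices

$$J=\begin{pmatrix}0&-2&0\\2&0&0\\0&0&0\end{pmatrix},\qquad P=\begin{pmatrix}-1&0&\sqrt{20}\\0&-1&0\\\sqrt{20}&0&2\end{pmatrix}$$

by zeros to order $n$. Put $B=J+P$ and $A=B-5I$. The leading block of $B$ has eigenvalues $5,-2,-3$. So $A$ is diagonalizable, with a simple eigenvalue 0 and its other eigenvalues in $\{-5,-7,-8\}$. Define the isometries

$$b_sX=e^{sB}Xe^{sB^T},\qquad a_sX=e^{sA}Xe^{sA^T}=e^{-10s}b_sX,\qquad R_sX=e^{sJ}Xe^{-sJ}.$$

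The set $\Sigma=\{Q'\oplus I_{n-2}:Q'\in\mathcal S^2_{++},\ \det Q'=1\}$ is a totally geodesic hyperbolic plane, and $R_s$ rotates it about $I$. Let $\Delta\subset\Sigma$ be the closed disc with centre $I$ and a small radius $\varrho$.

The generator of $b_s$ is $Z_0(Q)=(JQ-QJ)+(PQ+QP)$. For $Q\in\Sigma$ the first term is tangent to $\Sigma$. The second is normal, because the leading $2\times2$ block of $P$ is scalar.

For a tangent vector $U$ at $Q$, consider the eigenvalues of $Q^{-1}U$. Let $\operatorname{tr}_QU$ be their sum, $\operatorname{osc}U$ the largest minus the smallest, and $\|U\|_+$ the sum of the positive ones. Then

$$\langle N,U\rangle_Q\le\|N\|_+\operatorname{osc}U\qquad\text{if }\operatorname{tr}_QN=0. \tag{4.1}$$

The nonzero eigenvalues of $Z_0(I)=2P$ are $1\pm\sqrt{89}$ and $-2$. So we can fix $\varrho$ such that

$$\operatorname{osc}Z_0(Q)<19,\qquad\|-(PQ+QP)\|_+<11\qquad(Q\in\Delta). \tag{4.2}$$

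*Step 2: the function.* Let $d_H(X,Y)=\mu_1(X^{-1}Y)-\mu_n(X^{-1}Y)$ be Hilbert's projective distance. It is invariant under congruences, and jointly convex by monotonicity of $\#_\theta$. Hence

$$\Phi(X)=\tfrac1n\log\det X+\tfrac12\min_{Q\in\Delta}d_H(X,Q)$$

is convex and Lipschitz. Put $D=\{\Phi\le0\}$. We have

$$\Phi(a_{-s}X)=\tfrac1n\log\det X+10s+\tfrac12\min_{Q\in\Delta}d_H(X,b_sQ).$$

By (4.2), this increases in $s$ with slope at least $10-\frac{19}2$. Its unique zero $S(X)$ is therefore a Lipschitz function of $X$, say with constant $L$, and $\{S\ge s\}=a_sD$.

The function $f=e^{-S}$ is quasiconvex and locally Lipschitz. It is semialgebraic because $e^{2n\Phi}$ is, and $e^{-sA}$ is a polynomial in $e^{s}$.

Let $Z$ be the generator of $a_s$. From $f(a_sX)=e^{-s}f(X)$ we get $\langle g,Z(X)\rangle=-f(X)$ for every $g\in\partial^\circ f(X)$. Thus

$$f(X)/\|Z(X)\|\le\|g\|\le Lf(X). \tag{4.3}$$

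*Step 3: one projection.* Let $Q\in\Sigma$ with $d(I,Q)\le3\varrho/4$, and let $h>0$ be small. Let $Q^+$ be the projection of $b_{-h}Q$ onto $\Sigma$. By Step 1, uniformly in $Q$,

$$Q^+\in\Delta,\qquad d(Q^+,R_{-h}Q)\le Ch^2. \tag{4.4}$$

The vector $N=\exp_{Q^+}^{-1}(b_{-h}Q)$ is normal to $\Sigma$, with $\operatorname{tr}_{Q^+}N=0$ and $\|N\|_+\le11h$.

We claim that $Q^+$ is the projection of $a_{-h}Q$ onto $D$. Let $U=\exp_{Q^+}^{-1}Y$ with $Y\in D$. Then $\Phi(\exp_{Q^+}\theta U)\le0$ for $0\le\theta\le1$. The minimizing point of $\Delta$ in the definition of $\Phi$ is within $O(\theta)$ of $Q^+$. Dividing by $\theta$ and letting $\theta\to0$, we find a vector $v$ tangent to $\Sigma$ with

$$\tfrac1n\operatorname{tr}_{Q^+}U+\tfrac12\operatorname{osc}(U-v)\le0.$$

Since $\exp_{Q^+}^{-1}(a_{-h}Q)=10hQ^++N$, inequality (4.1) gives

$$\langle10hQ^++N,U\rangle=10h\operatorname{tr}_{Q^+}U+\langle N,U-v\rangle\le(11-5n)\,h\operatorname{osc}(U-v)\le0.$$

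This proves the claim.

*Step 4: the iterates.* Take $X^0=a_{s_0}Q_0$ with $Q_0\in\Sigma$, $d(I,Q_0)=\varrho/2$ and $s_0$ large. Put $s_k=S(X^k)$, $h_k=s_k-s_{k-1}>0$ and $Q_k=a_{-s_k}X^k$. By (1.3) and (4.3), $h_k\le L^2e^{-s_k}/\lambda$. Hence

$$\sum_kh_k^2\le\frac{L^2}{\lambda}\sum_ke^{-s_k}h_k\le\frac{L^2}{\lambda}e^{-s_0}.$$

Choose $s_0$ so that Step 3 applies to every $h_k$ and $C\sum h_k^2\le\varrho/4$. By Lemma 2.1, $Q_k$ is the projection of $a_{-h_k}Q_{k-1}$ onto $D$. Induction with (4.4) gives $Q_k\in\Sigma$, $d(I,Q_k)\le 3\varrho/4$ and
$$d(R_{s_k}Q_k,R_{s_{k-1}}Q_{k-1})\le Ch_k^2.$$
So $R_{s_k}Q_k$ converges to some $\bar Q\in\Sigma\setminus\{I\}$.

Moreover $d(X^k,X^{k-1})=O(h_k)$, so (4.3) gives $h_k\ge c\,e^{-s_k}/\lambda_k$ for some $c>0$. By (1.4), $s_k\to+\infty$, while $h_k\to0$.

Finally, $e^{sA}\to r\omega^T$, where $Ar=0$, $A^T\omega=0$ and $\omega^Tr=1$. Therefore

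$$X^k=\big(\omega^T(R_{-s_k}\bar Q)\,\omega\big)\,rr^T+o(1).$$

The equation $A^T\omega=0$ forces $(\omega_1,\omega_2)\ne0$, and the leading block of $\bar Q$ is not scalar. So the coefficient is a positive, nonconstant, periodic function of $s_k$. Every one of its values is a cluster value. ∎

## 5 Polynomial Objective Functions

**Theorem 5.1** *Let $K$ be a semidefinite cone of order at least 2 or a Lorentz cone of dimension at least 3. There are a polynomial $f$ with $\min_Kf=0$ and a nonempty open subset of $M$ with the following property. Every sequence (1.2) that starts in this set and satisfies (1.4) is bounded in norm, has $f(x^k)\to0$, and does not converge.*

**Theorem 5.2** *Let $\mathcal B\subset\mathbb R^m_{++}$ be a closed ball, let $V:\mathcal B\to\mathbb R^m$ be continuous and point strictly inward on $\partial\mathcal B$, and let $\delta>0$. There are a nonnegative polynomial $f$ and a nonempty open subset of $\mathcal S^{m+1}_{++}$ with the following property. Every sequence (1.2) that starts in this set and satisfies (1.4) has $f(X^k)\to0$, and there are points $\xi_k\in\mathcal B$ and numbers $\theta_k>0$ with $\theta_k\to0$, $\sum\theta_k=+\infty$ and*

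$$|X^k-\operatorname{diag}(\xi_k,0)|\le\delta,\qquad\Big|\frac{\xi_k-\xi_{k-1}}{\theta_k}-V(\xi_{k-1})\Big|\le\delta.$$

Both proofs confine the iterates to a narrow valley. Along the valley, the metric converts the decay of one coordinate into a non-gradient motion of the others.

We use the following setting.

- $z>0$ is a coordinate on $M$, and $a_s$ is a one-parameter group of isometries with $z\circ a_s=e^{-s}z$. "Invariant" refers to this group.
- On an invariant open set, $q$ is an invariant submersion into a Euclidean space, and $h_0=\nu\log z+H$ with $\nu>0$ and $H$ smooth and invariant.
- For each $\Lambda>0$, $f=f_\Lambda$ is a smooth nonnegative function on $M$ that equals $e^{h_0}(1+\Lambda|q|^2)$ on this open set.
- $N=q^{-1}(0)$, and $N_0\subset N$ is invariant with $N_0\cap\{z=1\}$ compact.
- $T$ is a thin invariant tube around a neighbourhood of $N_0$ in $N$, with nearest point projection $\pi:T\to N$.
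- $\varphi$ is a smooth invariant vector valued map on $N$, and $w=-d\varphi(\operatorname{grad}_Nh_0)$.

**Lemma 5.1** *Assume (1.4) and let $\delta>0$. There are $\Lambda,\varrho>0$ such that the following holds for all small $c>0$, with $\Omega=\{x\in T:|q(x)|<\varrho,\ f(x)<c\}$ and $\tau_k=f(x^k)/\lambda_k$.*

**a.** *Points of $\Omega$ satisfy $d(x,\pi x)\le\delta$. If $x^{k-1}\in\Omega$ and $\pi x^{k-1}\in N_0$, then every solution $x^k$ of (1.2) lies in $\Omega$, and*

$$|\varphi(\pi x^k)-\varphi(\pi x^{k-1})-\tau_kw(\pi x^{k-1})|\le\delta\tau_k.$$

**b.** *If these hypotheses hold for all $k$, then $f(x^k)$, $z(x^k)$ and $\tau_k$ tend to zero, and $\sum\tau_k=+\infty$.*

**Proof.** By invariance and compactness, all estimates below are uniform on $T$. There are $c_1,c_2>0$ with
$$c_1|q|\le\|\operatorname{grad}|q|^2\|\le c_2|q|,\qquad\|\operatorname{grad}h_0\|\le c_2.$$
For $h=\log f$,

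$$\operatorname{grad}h=\operatorname{grad}h_0+\frac{\Lambda\operatorname{grad}|q|^2}{1+\Lambda|q|^2}.$$

Fix $R>4c_2^2/c_1^2$, and put $\varrho=R/\Lambda$ with $\Lambda\ge R^2$. For $\varrho/2\le|q|\le\varrho$,

$$\langle\operatorname{grad}|q|^2,\operatorname{grad}h\rangle\ge\tfrac12\Lambda c_1^2|q|^2-c_2^2|q|>0. \tag{5.1}$$

Each $d\pi(\operatorname{grad}q_i)$ vanishes on $N$, so $d\pi(\operatorname{grad}|q|^2)=O(|q|^2)$. Hence, for $|q|\le\varrho$,

$$-d(\varphi\circ\pi)(\operatorname{grad}h)=w\circ\pi+O(1/\Lambda). \tag{5.2}$$

Fix $\Lambda$ so large that this error is below $\delta/2$ and $d(x,\pi x)\le\delta$ when $|q(x)|\le\varrho$.

By (1.2), $f(x^k)\le f(x^{k-1})$ and $d^2(x^k,x^{k-1})\le2c/\lambda$. So $x^k\in T$ for small $c$. The optimality condition reads $\exp_{x^k}^{-1}x^{k-1}=\tau_k\operatorname{grad}h(x^k)$, with $\tau_k\le c/\lambda$. For $F=|q|^2$, $F=\varphi\circ\pi$ or $F=h$, it follows that

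$$F(x^k)=F(x^{k-1})-\tau_k\,dF(\operatorname{grad}h)(x^{k-1})+O(\tau_k^2). \tag{5.3}$$

If $|q(x^{k-1})|<\varrho/2$, then $|q(x^k)|<\varrho$ because the step is short. Otherwise $|q|$ decreases, by (5.1). Together with (5.2), this proves **a**.

On $\Omega$, the norm $\|\operatorname{grad}h\|$ is bounded above. It is also bounded away from zero, since $h\circ a_s=h-\nu s$. By (5.3), $h(x^{k-1})-h(x^k)$ is comparable to $\tau_k$. If $\sum\tau_k$ were finite, $f(x^k)$ would stay away from zero, and $\sum1/\lambda_k$ would be finite. So $\sum\tau_k=+\infty$ and $h(x^k)\to-\infty$, which gives **b**. ∎

Next we compute the metric on the valleys. Consider matrices

$$X=\begin{pmatrix}\operatorname{diag}(x)&y\\y^T&z\end{pmatrix},\qquad y_i=\sqrt{\varepsilon r_ix_iz},$$

and put $u_i=\log x_i$ and $v=\log z$.

**Lemma 5.2** *As $\varepsilon\to0$, locally uniformly for $r\in\mathbb R^m_{++}$, the induced metric is*

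$$\sum_idu_i^2+dv^2+\varepsilon\sum_i\Big(\frac{r_i}2(du_i-dv)^2-(du_i+dv)\,dr_i+\frac{dr_i^2}{2r_i}\Big)+o(\varepsilon).$$

*In particular, on vectors with $dv=0$,*

$$\langle\partial_v,\cdot\rangle=-\frac\varepsilon2\sum_i(r_i\,du_i+dr_i)+o(\varepsilon). \tag{5.4}$$

**Proof.** Write $X=DCD$, where $D=\operatorname{diag}(e^{u_i/2},e^{v/2})$ and $C=I+E$. The only nonzero entries of $E$ are $E_{i,m+1}=E_{m+1,i}=\sqrt{\varepsilon r_i}$. With $\Theta=D^{-1}dD$,

$$\operatorname{tr}(X^{-1}dX)^2=2\operatorname{tr}\Theta^2+2\operatorname{tr}(C^{-1}\Theta C\Theta)+4\operatorname{tr}(\Theta C^{-1}dE)+\operatorname{tr}(C^{-1}dE)^2.$$

Substitute $C^{-1}=I-E+E^2+o(\varepsilon)$. Up to $o(\varepsilon)$, the last three traces are, respectively,
$$\operatorname{tr}\Theta^2+\frac\varepsilon4\sum_i r_i(du_i-dv)^2,\qquad-\frac\varepsilon4\sum_i(du_i+dv)\,dr_i,\qquad\varepsilon\sum_i \frac{dr_i^2}{2r_i}.$$
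Adding the terms gives the result. ∎

**Proof of Theorem 5.1.** We begin with $\mathcal S^2_{++}$ and $a_s(x,y,z)=(x,e^{-s/2}y,e^{-s}z)$. Put $p=y^2/(\varepsilon z)=xr$ and

$$q=(x-2)^2+(p-2)^2-1\qquad(y>0).$$

The surface $N$ is a cylinder with coordinates $(\theta,v)$, where $x=2+\cos\theta$ and $p=2+\sin\theta$. Let

$$G_0=\frac{2-p}x-\frac{(p-2)(x-2)}{4x}.$$

On the circle,

$$dG_0+r\,du+dr=\frac{p-2}{2x^2}\,dx-\frac{x-2}{4x}\,dp=-\Big(\frac{\sin^2\theta}{2x^2}+\frac{\cos^2\theta}{4x}\Big)d\theta,$$

which vanishes nowhere. The function $G_0$ is affine in $p$. Approximating its two coefficients in $C^1([1,3])$, we get a polynomial $G(x,p)$, affine in $p$, for which $dG+r\,du+dr$ also vanishes nowhere on the circle. Define

$$f=z^6\big(1+\tfrac32\varepsilon G\big)^2(1+\Lambda|q|^2). \tag{5.5}$$

The degree in $p$ is at most 6, so $f$ is a polynomial in $(x,y,z)$.

Here $h_0=6v+2\log(1+\frac32\varepsilon G)$. Let $g$ be the induced metric on $N$. By (5.4), the $\theta$-component of $\operatorname{grad}_Nh_0$ is a positive multiple of

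$$g_{vv}\,\partial_\theta h_0-6g_{\theta v}=3\varepsilon\,(dG+r\,du+dr)(\partial_\theta)+o(\varepsilon).$$

Fix $\varepsilon$ so small that this never vanishes. Apply Lemma 5.1 with $N_0=N$, $\varphi=(x,p)$ and small $\delta$. The angle of $\pi x^k$ is then monotone, with increments comparable to $\tau_k$, so it makes infinitely many turns. The iterates are bounded and $z\to0$. Their entry $x$ is infinitely often near 1 and infinitely often near 3.

For $\mathcal S^n_{++}$, let $a_s$ multiply the second row and column by $e^{-s/2}$. Append to $q$ the invariant functions $X_{1j}$, $X_{2j}/\sqrt z$ and $X_{ij}-I_{ij}$, for $3\le i\le j\le n$.

For the Lorentz cone, written as $\{x>0,\ xz>y^2+\sum_j\tilde y_j^2\}$, let $a_s$ scale $\tilde y_j$ like $y$. Append to $q$ the functions $\tilde y_j/\sqrt z$.

In both cases (5.5) remains a polynomial that is nonnegative on $K$. The surface $N$ and its induced metric are unchanged, so the same argument applies. ∎

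**Proof of Theorem 5.2.** Let $x_i=X_{ii}$, $y_i=X_{i,m+1}$ and $z=X_{m+1,m+1}$, and let $a_s$ multiply the last row and column by $e^{-s/2}$.

Choose polynomials $p_i(x)$ uniformly close to $V_i(x)/x_i$ on $\mathcal B$. Choose a constant $c_0$ with $r_i:=c_0-p_i>0$ on $\mathcal B$. Choose a polynomial $G(x)$ that is $C^1$-close on $\mathcal B$ to $-\sum_j(c_0\log x_j+r_j)$.

Let $q$ have components $y_i^2/z-\varepsilon x_ir_i(x)$, for $i\le m$, and $X_{ij}$, for $i<j\le m$. We work where all $y_i>0$. The function

$$f=z^2\big(1+\tfrac12\varepsilon G\big)^2(1+\Lambda|q|^2)$$

is a sum of squares of polynomials.

The manifold $N$ has coordinates $(u,v)$, and $h_0=2v+2\log(1+\frac12\varepsilon G)$. By Lemma 5.2, the inverse metric on $N$ is the identity up to $O(\varepsilon)$, and its $(u_i,v)$ entry is $\frac\varepsilon2(r_i+\partial_{u_i}\sum_jr_j)+o(\varepsilon)$. So the $u_i$-component of $-\operatorname{grad}_Nh_0$ is

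$$-\varepsilon\Big(r_i+\partial_{u_i}\sum_jr_j+\partial_{u_i}G\Big)+o(\varepsilon).$$

The bracket is close to $r_i-c_0=-p_i$. With $\varphi=x$, we can therefore arrange that $|w/\varepsilon-V|$ is as small as we wish on $\mathcal B$.

Apply Lemma 5.1 with $N_0=\{x\in\mathcal B\}$ and a tolerance much smaller than $\varepsilon\delta$. Put $\xi_k=\varphi(\pi X^k)$ and $\theta_k=\varepsilon\tau_k$. Since $V$ points strictly inward, sufficiently small errors and steps keep $\xi_k$ in $\mathcal B$, by induction. Finally, $z$ and $y$ are uniformly small on $\Omega$ when $c$ is small. This gives all the assertions. ∎

**Remark 5.1** Inequality (5.1) and formula (5.2) apply directly to the flow $X'=-X\nabla f(X)X$. So this Hessian Riemannian gradient flow, in the sense of [4], also has bounded nonconvergent trajectories for the polynomial (5.5).

## 6 Semialgebraic Convex Functions

In this section $M$ is any complete, connected, totally geodesic, semialgebraic submanifold of $\mathcal S^n_{++}$ containing $I$, for instance $\mathcal S^n_{++}$ itself.

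**Theorem 6.1** *Let $f:M\to\mathbb R$ be convex, semialgebraic and bounded from below, with no minimizer. There is a nonzero symmetric matrix $W$ with rational eigenvalues, depending only on $f$, such that every sequence (1.2) satisfying (1.4) obeys*

$$d(X^k,t_k^W)=o(\log t_k),\qquad t_k=\sum_{j\le k}1/\lambda_j.$$

*In particular $(\log X^k)/\log t_k\to W$, and $\{X^k\}$ converges in the visual boundary of $M$.*

We use three known results.

**(T1)** Semialgebraic sets, and more generally globally subanalytic sets, admit definable selections. A positive semialgebraic function of $t\to+\infty$ is asymptotic to $ct^\alpha$ with $c>0$ and $\alpha\in\mathbb Q$. A bounded globally subanalytic curve $z(t)$ is eventually $C^1$ with finite length, and $tz'(t)\to0$. See [14].

**(T2)** Over the real closed field of germs of semialgebraic functions at $+\infty$, the leading exponents of the points of a semialgebraic subset of the positive orthant form a closed semilinear set. That is, they are the rational points of a finite union of closed rational polyhedra. See [2, 3].

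**(T3)** If $d(Y_j,Y_{j+1})=o(j)$ and $\mu(Y_j)/j\to w$, then $d(Y_j,e^{jW})=o(j)$ for some symmetric $W$ with eigenvalues $w$. This is Kaimanovich's regularity criterion [20].

We normalize $\inf f=0$ and put $C_t=\{f\le1/t\}$. The first lemma selects $W$ by a minimal norm argument, in the spirit of Kempf [21].

**Lemma 6.1** *There are $W\in T_IM\setminus\{0\}$ with rational eigenvalues, and a constant $C_0$, such that the following hold for large $t$, with $\kappa=|W|$.*

**a.** *$d(I,X)\ge\kappa\log t-C_0$ for all $X\in C_t$.*

**b.** *There is a semialgebraic curve $z_0(t)$, convergent in $M$, with $t^{W/2}z_0(t)t^{W/2}\in C_t$.*

**Proof.** Each semialgebraic curve $Y(t)\in C_t$ has an *exponent* $\lim\mu(Y(t))/\log t\in\mathbb Q^n$. By (T2), some curve $Y$ has an exponent $w$ of minimal norm $\kappa$. If $\kappa=0$, then $Y$ is bounded in $M$ and converges to a minimizer. So $\kappa>0$.

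The function $\beta=\langle w,\mu\rangle$ is convex, since the entries of $w$ decrease, and $e^\beta$ is semialgebraic. We claim that $\beta-\kappa^2\log t$ is bounded below on $C_t$, uniformly for large $t$.

Otherwise (T1) gives $\alpha>0$ and a semialgebraic curve $Y_1(t)\in C_t$ with $\beta(Y_1(t))\le(\kappa^2-\alpha)\log t$. For rational $\theta\in(0,1)$, the curve $Y\#_\theta Y_1$ is semialgebraic and lies in $C_t$. Its exponent $w_\theta$ satisfies $\langle w,w_\theta-w\rangle\le-\alpha\theta$ and $|w_\theta-w|=O(\theta)$. Thus $|w_\theta|<\kappa$ for small $\theta$, a contradiction. Since $d(I,X)\ge\beta(X)/\kappa$, part **a** follows.

Both $Y(t)$ and $Y(et)$ lie in $C_t$ and have exponent $w$. Their midpoint also lies in $C_t$, so its exponent has norm at least $\kappa$. The CAT(0) midpoint inequality then forces $d(Y(t),Y(et))=o(\log t)$.

Apply (T3) to $Y(e^j)$. It gives $W=\lim_j(\log Y(e^j))/j\in T_IM$. The congruence by $t^{W/2}$ preserves $M$, being a product of two point symmetries of $M$. The semialgebraic curve $z_0(t)=t^{-W/2}Y(t)t^{-W/2}$ has exponent zero, so it is bounded in $M$ and converges. ∎

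Put $a_sX=e^{sW/2}Xe^{sW/2}$, and let $Z$ be the Killing field generating $a_s$. Throughout, $s=\log t$. Define

$$f_t(z)=t\,f(a_sz),\qquad b(z)=\kappa\lim_{s\to+\infty}\big(d(a_{-s}I,z)-\kappa s\big).$$

The scaled Busemann function $b$ satisfies $\|\operatorname{grad}b\|=\kappa$ and $b\circ a_s=b+\kappa^2s$. Therefore

$$\|Z-\operatorname{grad}b\|^2=\|Z\|^2-\kappa^2. \tag{6.1}$$

If $z(t)\to z$ and $\limsup f_t(z(t))<c$, then $a_sz(t)\in C_{t/c}$ for large $t$. Lemma 6.1a gives

$$b(z)+\kappa^2\log c\ge-\kappa C_0. \tag{6.2}$$

**Lemma 6.2** *For every $\theta>0$ there are a curve $z(t)$ of finite length in $M$ and subgradients $v(t)\in\partial f_t(z(t))$ such that $\|v(t)+Z(z(t))\|\le\theta$ for large $t$.*

**Proof.** For $H>0$, let $y(t)$ be the midpoint of $z_0(t)$ and $a_Hz_0(e^Ht)$. Then $f_t(y(t))\le1$, and $y(t)$ tends to a point $y$.

Let $z_0=\lim z_0(t)$. As $H\to+\infty$, the segments $[a_{-H/2}z_0,a_{H/2}z_0]$ subconverge to lines parallel to $s\mapsto e^{sW}$. Points of such lines commute with $W$, so $\|Z\|=\kappa$ on them. As $\|Z\|$ is invariant under $a_s$, we can fix $H$ with

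$$\|Z(y)\|^2-\kappa^2<\theta^2/4. \tag{6.3}$$

For $z\in M$, let $\rho=d(y(t),z)$, and let $\eta$ be the unit tangent of the segment from $y(t)$ to $z$. Given $\varepsilon>0$, consider the equation

$$v+Z(z)+\varepsilon\rho\,\eta=0,\qquad v\in\partial f_t(z). \tag{6.4}$$

The number $\langle Z,\eta\rangle$ is constant along the segment, so its modulus is at most $\|Z(y(t))\|$. By convexity, $\rho\langle v,\eta\rangle\ge f_t(z)-1$. Hence the set-valued field in (6.4) points outward on large spheres, and it has a zero by Kakutani's theorem. Every zero satisfies

$$\varepsilon\rho^2+f_t(z)\le1-\rho\langle Z,\eta\rangle. \tag{6.5}$$

For fixed $\varepsilon$, the zeros thus stay in a compact set. By (T1) we can select globally subanalytic solutions $z(t),v(t)$. They converge, and so does $f_t(z(t))$. From now on $z,v,\rho,\eta$ denote the limits, and $c=\lim f_t(z(t))$.

Differentiate the identity $f(a_sz(t))=f_t(z(t))/t$ with respect to $s$, multiply by $t$, and use (T1). This gives $\langle v,Z(z)\rangle=-c$. Taking the inner product of (6.4) with $Z(z)$, we obtain

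$$\|Z(z)\|^2=c-\varepsilon\rho\langle Z,\eta\rangle. \tag{6.6}$$

It suffices to find $\varepsilon$ with $\varepsilon\rho<\theta$. Suppose there is none, and let $\varepsilon\to0$. Then $\rho\to+\infty$, and (6.5) gives

$$\langle Z,\eta\rangle\le-\theta+1/\rho,\qquad c\le1+\rho\|Z(y)\|,\qquad\varepsilon\rho=O(1).$$

By (6.6), $\|Z(z)\|=O(\sqrt\rho)$.

Fix $\sigma>0$, and let $z^\sigma$ be the point of $[y,z]$ at distance $\sigma$ from $y$. Convexity of $\|Z\|$ gives $\|Z\|\le\|Z(y)\|+O(\sigma/\sqrt\rho)$ on $[y,z^\sigma]$. By (6.1) and (6.3), $\|Z-\operatorname{grad}b\|\le\theta/2$ on this segment for small $\varepsilon$. Hence, for small $\varepsilon$,

$$b(z^\sigma)\le b(y)-\sigma\theta/3.$$

At the corresponding points of $[y(t),z(t)]$, convexity gives $\limsup f_t\le1+\sigma c/\rho<2+\sigma\|Z(y)\|$. So (6.2) yields

$$b(y)-\sigma\theta/3+\kappa^2\log(2+\sigma\|Z(y)\|)\ge-\kappa C_0.$$

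This is false for large $\sigma$. ∎

**Proof of Theorem 6.1.** Fix $\theta>0$ and take $z(t),v(t)$ from Lemma 6.2. For large $k$, put $s_k=\log t_k$, $h_k=s_k-s_{k-1}$, $z_k=z(t_k)$ and $Y^k=a_{s_k}z_k$. By (1.4), $h_k\to0$ and $1/(\lambda_kt_k)=h_k(1+o(1))$.

The point $Y^k$ is the image of

$$\tilde Y^k=a_{s_k}\exp_{z_k}\big(v(t_k)/(\lambda_kt_k)\big)$$

under the $k$-th proximal map. By Lemma 6.2,

$$d(\tilde Y^k,Y^{k-1})=d\Big(\exp_{z_k}\frac{v(t_k)}{\lambda_kt_k},\,a_{-h_k}z_{k-1}\Big)\le(\theta+o(1))h_k+d(z_k,z_{k-1}).$$

Nonexpansiveness gives

$$d(X^k,Y^k)\le d(X^{k-1},Y^{k-1})+(\theta+o(1))h_k+d(z_k,z_{k-1}).$$

The last terms are summable, and $d(Y^k,t_k^W)=d(z_k,I)$ is bounded. Hence $\limsup d(X^k,t_k^W)/s_k\le\theta$ for every $\theta>0$. The remaining assertions follow because $\log$ is 1-Lipschitz. ∎

## 7 Conclusion

For quasiconvex locally Lipschitz functions that are continuous on a closed symmetric cone and have a minimizer, convergence of the proximal point method is guaranteed exactly when the cone is irreducible. Without continuity, or without quasiconvexity, it can fail even for semialgebraic data.

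Two cases remain open for functions that do not extend continuously to the boundary. We do not know whether bounded iterates converge for semialgebraic convex functions on semidefinite cones, where Theorem 6.1 gives only the direction. Nor do we know whether they converge for semialgebraic quasiconvex functions on Lorentz cones.
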